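\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\Vmax}{\overline{V}\!_B}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sX}{\mathsf{X}}
\DeclareMathOperator{\ad}{ad}

\allowdisplaybreaks[1]

\begin{document}

\title{The Complexity of Tight Bounds for Fluid Models with Few Time-Varying Parameters}
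\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The verification of a fluid model with uncertain rates rests on bounds for its reachable concentrations. Outside of special cases, the techniques that scale to many states do not guarantee that these bounds are tight. We determine the cost of such a guarantee when the number $m$ of time-varying parameters is fixed and the number of states is arbitrary. For analytic kinetics that are affine in the parameters, with bounded activity and time horizon, we a) compute the largest reachable concentration of a state to within $\eps$ from
\[
\exp\exp\big((1+o(1))\sqrt{\ln(m+1)\ln(1/\eps)}\,\big)
\]
simulations, whatever the dimension, and b) prove under the Exponential Time Hypothesis that no algorithm can replace $1+o(1)$ by a constant below one, even if its running time has an extra factor polynomial in the model size. The lower bound holds for every $m\geq1$ and already for the Kolmogorov equations of a Markov chain. With a smaller constant, it also holds for bimolecular networks with a single uncertain reaction. Under the same hypothesis, the problem thus has no fully polynomial approximation scheme, yet it is not NP-hard when $1/\eps$ is written in unary.
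\end{abstract}

\section{Introduction}\label{sec_intro}

A fluid model describes a large population of interacting agents by one ordinary differential equation (ODE) per agent state~\cite{Kurtz}. Its rates are often known only up to intervals, within which they may move over time~\cite{BG}. To certify that a concentration stays below a threshold, one has to maximize it over all such movements. This is an infinite-dimensional and generally nonconvex optimal control problem.

Tschaikowski~\cite{Tsch} identified a case in which the problem is easy in every dimension. If the ODEs are the Kolmogorov equations of a continuous time Markov chain (CTMC), the transition rates are affine in the uncertainties (condition (A1) of~\cite{Tsch}) and each uncertainty enters only one transition (condition (A2)), then two ODE integrations give the exact maximum. Nonlinear models and shared uncertainties are reduced in~\cite{Tsch} to this case by relaxations. The resulting bounds are sound, but nothing controls their distance from the true maximum.

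We ask what it costs to control that distance. We consider models with many states but few time-varying parameters. Examples are a structured epidemic with a common contact factor, or a protein network whose many reactions stem from a handful of rules. For $m$ \emph{constant} parameters, a grid search reaches accuracy $\eps$ with $O(\eps^{-m})$ simulations. The question is how much more has to be paid when the parameters vary.

\emph{Contributions.} We answer the question up to a factor $1+o(1)$ in the double logarithm of the running time. Fix $m$, the time horizon and a bound on the activity of the model, that is, on the size of its analytic vector fields (Definition~\ref{def_model}). Put
\begin{equation}\label{eq_cost}
\mathcal{T}_c(\eps)=\exp\exp\big(c\sqrt{\ln(m+1)\ln(1/\eps)}\,\big).
\end{equation}
We show the following. $i)$ A sound bound that exceeds the true maximum by at most $\eps$, together with a nearly worst-case parameter function, can be computed from $\mathcal{T}_{1+o(1)}(\eps)$ simulations (Theorem~\ref{thm_upper}). This requires neither linear dynamics nor (A2). $ii)$ Under the Exponential Time Hypothesis (ETH), for no $c<1$ can such a bound be computed in time $\mathcal{T}_c(\eps)$ times a polynomial in the model size. This holds for CTMCs that satisfy (A1) (Theorem~\ref{thm_lower}). $iii)$ For some $c>0$, the same is true of bimolecular networks in which only one reaction is uncertain (Theorem~\ref{thm_bimol}).

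The function~(\ref{eq_cost}) grows faster than every quasi-polynomial in $1/\eps$ and more slowly than $\exp(\eps^{-\gamma})$ for every $\gamma>0$. Hence, under ETH, leaving the exactly solvable case of~\cite{Tsch} through either a shared parameter or a nonlinearity leads to a problem of intermediate complexity.

\emph{Related work.} Hamilton-Jacobi solvers~\cite{MBT} converge at a cost exponential in the dimension. Set propagation~\cite{Althoff} and systematic simulation~\cite{DM} build enclosures of the whole reachable set. Closest to our algorithm are the higher order schemes for control-affine systems~\cite{GK,Ariadne}, which describe the input on each time step by finitely many integrals. A scheme of order $k$ uses about $(m+1)^k\eps^{-1/k}$ numbers, so that an exhaustive search with the best $k$ corresponds to $c=2$ in~(\ref{eq_cost}). The entropy of attainable sets is used in~\cite{Shirikyan}, and concise representations of driving paths are studied in~\cite{FPL}. Our Lemma~\ref{lem_code} is a compression statement in that spirit. Compression alone cannot give $i)$, because covering the reachable set can require $c\geq\sqrt2$ (Section~\ref{sec_disc}). Open-loop control of Markov chains is NP-hard when the horizon grows with the input~\cite{PT}. We know of no earlier result that locates the complexity for a fixed horizon and a fixed number of parameters.

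Several of our tools are classical. The expansion in iterated integrals is due to Chen and Fliess~\cite{Chen,Fliess}. Retaining the best candidate against each member of a finite test set resembles point-based value iteration~\cite{PGT}, and the gain from $\sqrt\eps$ to $\eps$ is analogous to Dudley's approximation of convex bodies~\cite{Dudley}. The lower bounds use Mal'cev's semigroup identities~\cite{Malcev}, the Prouhet-Thue-Morse sequence~\cite{AS} and a variant of Turakainen's passage from weighted to stochastic automata~\cite{Turakainen}.

\emph{Paper outline.} Section~\ref{sec_nut} explains the approach informally, and Section~\ref{sec_prelim} defines the models. Section~\ref{sec_upper} develops the algorithm, while Section~\ref{sec_lower} proves the lower bounds. Sections~\ref{sec_disc} and~\ref{sec_conc} discuss consequences and limitations.

\emph{Notation.} We write $q=m+1$. The norm $\|\cdot\|$ on $\mathbb{C}^\cals$ is the $1$-norm or the maximum norm, fixed once and for all. For $X\subseteq\RE^\cals$, the set $X_\rho$ consists of the complex points at distance less than $\rho$ from $X$. The length of an interval $I$ or a word $w$ is $|I|$ or $|w|$. Juxtaposition of functions of time means concatenation. Constants in $O(\cdot)$ may depend on $m$.

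\section{The Main Idea in a Nutshell}\label{sec_nut}

Consider an SIRS epidemic with arbitrarily many classes, total mass one, contact weights $a_{ij}\in[0;1]$ and one uncertain contact factor $\kappa_1(t)$:
\begin{align}\label{eq_sirs}
\dot V_{S_i}&=V_{R_i}-\kappa_1\textstyle\sum_j a_{ij}V_{S_i}V_{I_j} \nonumber\\
\dot V_{I_i}&=-V_{I_i}+\kappa_1\textstyle\sum_j a_{ij}V_{S_i}V_{I_j}\\
\dot V_{R_i}&=V_{I_i}-V_{R_i}\nonumber
\end{align}
The model is nonlinear, and all infection reactions share $\kappa_1$.

\emph{\textbf{Problem to solve.}} For a state $B$, we want the maximum of $V_B(T)$ over all admissible functions $\kappa_1$ to within $\eps$. In this section we ignore factors of lower order. Choose $k$ such that $q^{-k^2}=\eps$ and cut $[0;T]$ into $q^k$ cells. The iterated integrals of the parameters up to order $k$ on every cell determine the outcome to within $\eps$. These are $q^{2k}$ numbers, so trying all possibilities takes time $\exp(q^{2k})$. Our target is $\exp(q^k)=\mathcal{T}_1(\eps)$.

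\emph{\textbf{First Step: Coding.}} Record the integrals of order one on short blocks of time, those of order two on blocks that are $q$ times longer, and so on. Every order then contributes $q^k$ numbers. The resulting code is short enough to be enumerated. However, it determines the effect of the parameters only to within $\sqrt\eps$.

\emph{\textbf{Second Step: Selection.}} Split time into a past and a future. Take two pasts with the same code and two futures with the same code. The advantage of one past over the other may be as large as $\sqrt\eps$. But it changes by only $\sqrt\eps\cdot\sqrt\eps$ when one future is exchanged for the other. It is therefore enough to keep, for each pair of codes, the past that performs best against one representative future.

\emph{\textbf{Third Step: Optimality.}} Conversely, we write $q^k$ bits into a parameter function so that a CTMC can read each of them with sensitivity $\sqrt\eps$. The readings are nonnegative for \emph{every} admissible parameter function. This allows us to express satisfiability by a quadratic polynomial in the readings, whose value is visible at accuracy $\eps$.

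\section{Technical Preliminaries}\label{sec_prelim}

A \emph{signal} is a measurable function of time $\kappa=(\kappa_0,\ldots,\kappa_m)$ with values in $[0;1]^q$.

\begin{definition}\label{def_model}
A fluid model with $m$ parameters, activity $\Lambda>0$ and horizon $T>0$ consists of a finite set of states $\cals$, a closed convex set $X\subseteq\RE^\cals$, an initial condition $V(0)\in X$ and real vector fields $F_0,\ldots,F_m$. Its dynamics is
\begin{equation}\label{eq_ode}
\dot V^\kappa(t)=\sum_{\alpha=0}^m\kappa_\alpha(t)F_\alpha(V^\kappa(t)).
\end{equation}
We require that
\begin{itemize}
\item[$i)$] each $F_\alpha$ extends holomorphically to $X_1$ and satisfies $\|F_\alpha\|\leq\Lambda$ there;
\item[$ii)$] $X$ is forward invariant under every signal.
\end{itemize}
A signal is admissible if $\kappa_0\equiv1$ and $|\kappa_\alpha-\hk_\alpha|\leq\delta_\alpha$ for $\alpha\geq1$. Here $\hk_\alpha$ and $\delta_\alpha\geq0$ are given piecewise linear functions with rational data, and $\hk_\alpha\pm\delta_\alpha$ take values in $[0;1]$. For $B\in\cals$, we set
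\[
\Vmax=\sup\{V^\kappa_B(T)\mid\kappa\text{ is admissible}\}.
\]
\end{definition}

The field $F_0$ collects the reactions with constant known rates. A rate that is known but time-varying counts as a parameter. The range $[0;1]$ and the radius one in $i)$ are normalizations, obtained by rescaling parameters and concentrations. Thus the definition covers the agent networks of~\cite{Tsch} whose rate functions are analytic on the closed simplex and whose parameter bounds are piecewise linear. We take $\Lambda$ and $T$ to be rational.

\begin{example}
Model~(\ref{eq_sirs}), with the probability simplex as $X$ and the $1$-norm, has $m=1$ and $\Lambda=4$ for any number of classes. More generally, consider a mass action network of total mass one whose reactions preserve the number of agents and have at most $s$ reactants. If, within each $F_\alpha$, the rate constants of reactions with the same reactants sum to at most $\lambda$, then $\Lambda=s2^{s+2}\lambda$ is valid.
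\end{example}

We write $\phi_\kappa$ for the flow map of~(\ref{eq_ode}) from time $0$ to time $T$. A signal given on a subinterval is extended by zero in all $q$ components. Hence $\phi_{PU}=\phi_U\circ\phi_P$ when $U$ follows $P$.

\emph{Signatures.} For a word $w=w_1\cdots w_j$ over $\{0,\ldots,m\}$ and an interval $I$, let
\[
\sigma^w_I(\kappa)=\int_{t_1<\cdots<t_j\text{ in }I}\kappa_{w_1}(t_1)\cdots\kappa_{w_j}(t_j)\,dt,
\]
with value one for the empty word. The \emph{signature} is the noncommutative formal series $\sigma_I(\kappa)=\sum_w\sigma_I^w(\kappa)\,w$, in which $w$ has degree $|w|$. Reading $\kappa(t)$ as a series of degree one, we have $\frac{d}{dt}\sigma_{[a;t]}=\sigma_{[a;t]}\kappa(t)$. In particular, the signature of a concatenation is the product of the signatures~\cite{Chen}. Let $\pi_j$ delete all terms of degree above $j$, and put
\[
\|y\|_I=\sum_w(q|I|)^{-|w|}|y^w|.
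\]
This norm is submultiplicative, and $\|\sigma_J(\kappa)\|_I\leq e^{|J|/|I|}$.

The next result bounds the effect of a signal on the flow in terms of its signature. Throughout, $G=e^{2q\Lambda T}$.

\begin{proposition}\label{prop_local}
Every flow map is holomorphic on $X_{1/(2G)}$ and $G$-Lipschitz on $X$. Let $\kappa$ and $\kappa'$ agree outside $I$, and let $K\geq1$ be an integer with $2Kq\Lambda|I|\leq1$. Then, on $X_{1/(2G)}$,
\begin{multline*}
\|\phi_\kappa-\phi_{\kappa'}\|\leq G\,\|\pi_K(\sigma_I(\kappa)-\sigma_I(\kappa'))\|_I\\
+2G\,(2eq\Lambda|I|)^{K+1}.
\end{multline*}
\end{proposition}

\begin{proof}
Cauchy's inequality gives $\|DF_\alpha\|\leq2\Lambda$ on the convex set $X_{1/2}$. By Gronwall's lemma, two solutions under the same signal separate by a factor of at most $G$ while they stay in $X_{1/2}$. Comparison with a solution in $X$ shows that solutions starting in $X_{1/(2G)}$ do stay there. They depend holomorphically on the initial value, which proves the first claim.

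Define $F_{\alpha w}=DF_w\cdot F_\alpha$. For $|w|=j$, apply Cauchy's inequality $j-1$ times, giving up $1/(2j)$ of the radius each time. This yields $\|F_w\|\leq(2j\Lambda)^j$ on $X_{1/2}$. Let $x$ be the common state at the left end of $I$. By iterating the integral form of~(\ref{eq_ode}), the state at the right end is
\[
x+\sum_{1\leq|w|\leq K}\sigma_I^w(\kappa)F_w(x)
\]
plus $q^{K+1}$ integrals over a simplex of volume $|I|^{K+1}/(K+1)!$. Their integrands are bounded by $(2(K+1)\Lambda)^{K+1}$, so their sum has norm at most $(2eq\Lambda|I|)^{K+1}$. Subtract the expansion for $\kappa'$, use $(2j\Lambda)^j\leq(q|I|)^{-j}$ for $j\leq K$, and propagate the difference to time $T$.
\end{proof}

\section{Over-Approximation Technique}\label{sec_upper}

The algorithm accesses the vector fields only through \emph{simulations}. A simulation returns $V^\kappa_B(T)$ to a prescribed accuracy for a given piecewise linear admissible signal.

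\begin{theorem}\label{thm_upper}
Fix $m\geq1$. Given a model as in Definition~\ref{def_model}, a state $B$ and $0<\eps\leq1/e$, put $L=\ln(1/\eps)+10q\Lambda T$. Algorithm~\ref{alg_main} returns a number $v$ and an admissible signal $\kappa^\ast$ with
\[
v\leq V^{\kappa^\ast}_B(T)\leq\Vmax\leq v+\eps.
\]
It uses at most
\begin{equation}\label{eq_upper}
\exp\big(O(L^4e^{\sqrt{L\ln q}})\big)
\end{equation}
simulations of accuracy $e^{-O(L)}$. Its remaining work is bounded by~(\ref{eq_upper}) times a polynomial in the encoding length of $\hk,\delta,\Lambda,T$ and $\eps$.
\end{theorem}

For fixed $\Lambda$ and $T$, the bound~(\ref{eq_upper}) is $\mathcal{T}_{1+o(1)}(\eps)$. For mass action networks of bounded order with rational data, Euler's method with step-averaged rates performs a simulation in time polynomial in $e^L$ and the model size. The total time is then~(\ref{eq_upper}) times a polynomial in the model size. Minima are computed in the same way, which also gives the maximal deviation $\mathcal{E}_B(T)$ of~\cite{Tsch}.

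We postpone the proof to Section~\ref{sec_proof_upper}. For an integer $k\geq1$, to be chosen there, set
\begin{align*}
\eta&=q^{-k(k-1)/2}, & K&=8qk^2, & n_0&=\lceil2Kq\Lambda T\rceil,\\
N&=n_0q^k, & \theta&=10\cdot4^kn_0G^2\eta.
\end{align*}

\subsection{Codes}

Cut $[0;T]$ into $n_0$ equal \emph{windows}. For $0\leq j\leq k$, cut each window into $q^{k-j}$ equal \emph{blocks of rank $j$}. The $N$ blocks of rank zero are called \emph{cells}.

\begin{definition}
The code of a signal $\kappa$ lists, for every $j\leq k$, every block $J$ of rank $j$ and every word with $1\leq|w|\leq j$, the number $(q|J|)^{-|w|}\sigma^w_J(\kappa)\in[0;1]$, rounded down to a multiple of $\eta/(2q^k)$.
\end{definition}

\begin{lemma}\label{lem_code}
There are at most $\exp(O(n_0k^3q^k))$ codes. If $\kappa$ and $\kappa'$ have the same code, then $\phi_\kappa-\phi_{\kappa'}$ is bounded by $\theta$ and $\theta$-Lipschitz on $X$.
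\end{lemma}

\begin{proof}
At most $2q^j$ words satisfy $1\leq|w|\leq j$. A code therefore has at most $2n_0kq^k$ entries, each with $e^{O(k^2)}$ possible values.

Put $\Delta_J=\sigma_J(\kappa)-\sigma_J(\kappa')$, and let $e_j$ be the maximum of $\|\Delta_J\|_J$ over the blocks of rank $j$. Then $e_0\leq2(e-1)<4$. Let $J$ have rank $j$ and lie in the block $I$ of rank $j+1$. Equality of the codes gives $\|\pi_j\Delta_J\|_J\leq\eta$. Passing from $\|\cdot\|_J$ to $\|\cdot\|_I$ divides terms of degree $i$ by $q^i$, and $\Delta_J$ has no constant term. Hence
\[
\|\Delta_J\|_I\leq\eta/q+q^{-j-1}e_j.
\]
By telescoping, $\Delta_I$ is a sum of $q$ terms $\sigma_{J^-}(\kappa)\Delta_J\sigma_{J^+}(\kappa')$, where $J^-$ and $J^+$ are the parts of $I$ before and after $J$. Thus
\[
e_{j+1}\leq e\cdot(\eta+q^{-j}e_j).
\]
For $j<k$, the numbers $\tilde e_j=q^{j(j-1)/2}e_j$ satisfy $\tilde e_{j+1}\leq e\cdot(1+\tilde e_j)$. Induction gives $\tilde e_j\leq4^{j+1}$, so $e_k\leq4^{k+1}\eta$.

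Now change $\kappa$ into $\kappa'$ one window at a time. For a window $I$, we have $2eq\Lambda|I|\leq e/K\leq1/e$, and $2e^{-K-1}\leq\eta$. Proposition~\ref{prop_local} therefore gives $\|\phi_\kappa-\phi_{\kappa'}\|\leq5\cdot4^kn_0G\eta=\theta/(2G)$ on $X_{1/(2G)}$. By Cauchy's inequality, the derivative of this difference is bounded by $\theta$ on the convex set $X$.
\end{proof}

\subsection{Dictionaries}

On a single cell, we can afford accuracy $\eta^2$ instead of $\eta$.

\begin{lemma}\label{lem_dict}
For the $i$-th cell, one can compute a set $\calD_i$ of at most $\exp(O(k^2q^k))$ admissible piecewise linear signals such that the following holds. For every admissible $\kappa$, there are $d_i\in\calD_i$ with
\[
\|V^\kappa(T)-V^{d_1\cdots d_N}(T)\|\leq2NG\eta^2.
\]
The time per cell is $\exp(O(k^2q^k))$ times a polynomial in the length of the data.
\end{lemma}

\begin{proof}
Cut the cell $J=[a;b]$ into $M=36\eta^{-2}$ equal steps. Call an admissible signal \emph{discrete} if $\kappa'_\alpha=\hk_\alpha+c_\alpha\delta_\alpha$, where $c_\alpha\in[-1;1]$ is a constant multiple of $1/M$ on each step. Given $\kappa$, choose $c_\alpha$ to match the integral of $\kappa_\alpha$ on each step, and round it. Every component of $Y(t)=\int_a^t(\kappa-\kappa')$ then has modulus at most $2|J|/M$, so $\|Y(t)\|_J\leq2/M$. With $g(t)=\sigma_{[a;t]}(\kappa)$ and $g'(t)=\sigma_{[t;b]}(\kappa')$, integration by parts yields
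\begin{align*}
\sigma_J(\kappa)-\sigma_J(\kappa')&=\int_Jg\,(\kappa-\kappa')\,g'\,dt\\
&=g(b)Y(b)-\int_Jg\,(\kappa Y-Y\kappa')\,g'\,dt.
\end{align*}
The norm $\|\cdot\|_J$ of this series is at most $6e/M\leq\eta^2/2$.

Next, generate the discrete signals step by step. After each step, round the numbers $(q|J|)^{-|w|}\sigma_J^w$, $1\leq|w|\leq k$, of each partial signal down to multiples of $\zeta=\eta^2/(12q^kM)$. Keep one partial signal per rounded vector, and extend only those. At most $(1+1/\zeta)^{2q^k}$ are kept, each has at most $(2M+1)^m$ extensions, and all signatures can be computed in rational arithmetic. Let $\calD_i$ be the final set.

Replacing an initial part of a discrete signal by its representative changes $\pi_k\sigma_J$ by at most $2eq^k\zeta$ in norm. After $M$ such replacements, we reach a member of $\calD_i$ with a total change of at most $\eta^2/2$. Hence some $d_i\in\calD_i$ satisfies $\|\pi_k(\sigma_J(\kappa)-\sigma_J(d_i))\|_J\leq\eta^2$.

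Finally, apply Proposition~\ref{prop_local} to each cell, with $k$ in place of $K$. Since $2eq\Lambda|J|\leq q^{-k}/e$, each cell contributes at most $2G\eta^2$.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg_main} makes two passes over the cells. The backward pass builds sets $\calW_i$ of representative futures on the cells $i+1,\ldots,N$. The forward pass builds sets $\calP_i$ of pasts on the cells $1,\ldots,i$. We abbreviate $f(\kappa)=V_B^\kappa(T)$ and write $\tilde f(\kappa)$ for a simulated value with error at most $\eta^2$.

\begin{algorithm}[t]
\caption{Tight Over-Approximation.}\label{alg_main}
\begin{algorithmic}[1]
\REQUIRE A fluid model, a state $B$ and an accuracy $\eps$.
\ENSURE A sound bound $v+\eps$ on $\Vmax$ and a witness $\kappa^\ast$.
\STATE \textbf{choose} $k$ as in Section~\ref{sec_proof_upper}
\STATE \textbf{compute} $\calD_1,\ldots,\calD_N$ by Lemma~\ref{lem_dict}
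\STATE \textbf{let} $\calW_N$ and $\calP_0$ contain only the empty signal
\FOR{$i=N$ down to $1$}
\STATE \textbf{let} $\calW_{i-1}$ contain one signal for each code that occurs in $\{dW\mid d\in\calD_i,\,W\in\calW_i\}$
\ENDFOR
\FOR{$i=1$ to $N$}
\STATE \textbf{group} $\{Pd\mid P\in\calP_{i-1},\,d\in\calD_i\}$ by code
\STATE \textbf{let} $\calP_i$ contain, for each group and each $W\in\calW_i$, one member $P'$ of the group that maximizes $\tilde f(P'W)$
\ENDFOR
\STATE \textbf{choose} $\kappa^\ast\in\calP_N$ that maximizes $\tilde f$
\RETURN $v=\tilde f(\kappa^\ast)-\eta^2$ and $\kappa^\ast$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm_upper}}\label{sec_proof_upper}

\begin{proof}
Fix an admissible $\kappa$, take $d_1,\ldots,d_N$ from Lemma~\ref{lem_dict}, and put $U_i=d_{i+1}\cdots d_N$. Let $W_N$ be empty, and let $W_{i-1}\in\calW_{i-1}$ be the representative of $d_iW_i$. Then
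\[
\phi_{U_i}-\phi_{W_i}=\sum_{l=i+1}^N(\phi_{d_lW_l}-\phi_{W_{l-1}})\circ\phi_{d_{i+1}\cdots d_{l-1}}.
\]
By Proposition~\ref{prop_local} and Lemma~\ref{lem_code}, this map is $NG\theta$-Lipschitz on $X$. Two pasts $P,P'$ on the first $i$ cells with the same code lead to states of $X$ at distance at most $\theta$. Evaluating the map at these two states gives
\begin{multline}\label{eq_exchange}
\big|[f(P'U_i)-f(PU_i)]\\
-[f(P'W_i)-f(PW_i)]\big|\leq NG\theta^2.
\end{multline}

Let $P_0$ be empty, and let $P_i\in\calP_i$ be the signal selected for $W_i$ from the group of $P_{i-1}d_i$. The selection ensures that $f(P_iW_i)\geq f(P_{i-1}d_iW_i)-2\eta^2$. With~(\ref{eq_exchange}), we infer
\[
f(P_iU_i)\geq f(P_{i-1}U_{i-1})-NG\theta^2-2\eta^2.
\]
We sum over $i$ and add the errors of Lemma~\ref{lem_dict} and of the final selection. Since $2G\eta^2\leq\theta^2$, this yields $f(\kappa^\ast)\geq f(\kappa)-6N^2G\theta^2$. As $\kappa$ was arbitrary and $v\leq f(\kappa^\ast)\leq v+2\eta^2$, it suffices to have
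\[
8N^2G\theta^2=800\,n_0^4\,G^5(16q^3)^kq^{-k^2}\leq\eps.
\]
Now $G^5/\eps=e^L$ and $n_0\leq LK$. The condition therefore follows from
\[
k^2\ln q\geq L+k\ln(16q^3)+4\ln(8qk^2L)+\ln800,
\]
which holds for an integer $k=\sqrt{L/\ln q}+O(1)$.

For this $k$, we have $n_0=O(L^2)$, $q^k=O(e^{\sqrt{L\ln q}})$ and $\eta^2=e^{-O(L)}$. If $\mathcal{N}$ denotes the number of codes, then $|\calW_i|\leq\mathcal{N}$ and $|\calP_i|\leq\mathcal{N}^2$. The algorithm performs $O(N\mathcal{N}^3\max_i|\calD_i|)$ simulations and code computations. Lemmas~\ref{lem_code} and~\ref{lem_dict} bound this number by~(\ref{eq_upper}).
\end{proof}

\section{Lower Bounds}\label{sec_lower}

By the sparsification lemma, ETH implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$~\cite{IPZ}. To \emph{bound $\Vmax$ with accuracy $\eps$} means to compute a number $v$ with $v\leq\Vmax\leq v+\eps$. This section uses the $1$-norm and $T=1$. All parameters have $\hk_\alpha\equiv1/2$ and $\delta_\alpha\equiv\delta$.

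\begin{theorem}\label{thm_lower}
Assume ETH. Fix $m\geq1$, a rational $0<\delta<1/2$ and $c<1$. No algorithm bounds $\Vmax$ with accuracy $\eps$ in time $\mathcal{T}_c(\eps)$ times a polynomial in the input length. This holds even if $X$ is the probability simplex, $\Lambda=4$ and $F_\alpha(V)=VQ_\alpha$ for CTMC generators $Q_\alpha$.
\end{theorem}

\begin{theorem}\label{thm_bimol}
Assume ETH, and let $m=1$ and $\delta=1/4$. There are constants $c,\Lambda>0$ such that the same conclusion holds for mass action networks of activity $\Lambda$ with at most two reactants per reaction, in which $\kappa_1$ is the rate of exactly one reaction.
\end{theorem}

Both proofs are given in Section~\ref{sec_proof_lower}. From now on, signals start at time zero and have $\kappa_0\equiv1$. We write $\sigma(\sA)$ for the signature of $\sA$ over its whole duration. The signal $\tau\sA$ arises from $\sA$ by multiplying all durations by $\tau$. This multiplies the signature terms of degree $j$ by $\tau^j$.

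\subsection{From Signatures to CTMCs}

A \emph{statistic} is a finite rational combination $\psi=\sum_wc_w\sigma^w$. Its \emph{degree} is the largest $|w|$ that occurs, and its \emph{size} is $|\psi|=\sum_w|c_w|$. For a given signal, $\psi(t)$ denotes its value on $[0;t]$. We use three rules.
\begin{itemize}
\item For $t\leq1$, we have $|\psi(t)|\leq|\psi|$.
\item The integral $\int_0^t\psi$ is a statistic of the same size, obtained by appending the letter $0$ to every word.
\item The product of statistics $\psi,\psi'$ of degrees $j,j'$ is a statistic of degree at most $j+j'$ and size at most $2^{j+j'}|\psi||\psi'|$. Indeed, $\sigma^w\sigma^{w'}$ is the sum of $\sigma^{w''}$ over the interleavings $w''$ of $w$ and $w'$, counted with multiplicity~\cite{Reutenauer}.
\end{itemize}

A CTMC can evaluate a statistic at a loss that is only exponential in its degree.

\begin{lemma}\label{lem_ctmc}
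Let $\psi$ have degree at most $K\geq1$, and put $R=2^K\max(1,|\psi|)$. In time polynomial in $q^K$ and the encoding length of $\psi$, one can construct generators $Q_0,\ldots,Q_m$ with exit rates at most one on $2d\leq2q^K$ states, a positive initial distribution and a state $B$ such that, for every signal,
\[
V_B^\kappa(1)=\frac1{2d}+\omega\,\frac{\psi(1)}{4dR}\quad\text{for some }\omega\in[e^{-q};1].
\]
\end{lemma}

\begin{proof}
Index $d$ coordinates by the words of length below $K$ and one further symbol $\ast$. Let the nonzero entries of $A_\alpha$ be $A_\alpha(w,w\alpha)=1/2$ for $|w|<K-1$ and $A_\alpha(w,\ast)=2^{|w|}c_{w\alpha}/R$. Put $\omega(t)=\exp(-\int_0^t\sum_\alpha\kappa_\alpha)$. The row vector
\begin{equation}\label{eq_y}
y_w=\omega\,2^{-|w|}\sigma^w_{[0;t]},\qquad y_\ast=\omega\,\psi(t)/R
\end{equation}
solves $\dot y=y\sum_\alpha\kappa_\alpha(A_\alpha-\mathrm{Id})$, and its initial entries lie in $[-1;1]$.

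The matrix of absolute values of $A_\alpha$ has row and column sums at most one. Add to it the outer product of the row and column deficits, divided by their common total. The result $P_\alpha$ is doubly stochastic and dominates $\pm A_\alpha$ entrywise. On the states $(i,s)$ with $s=\pm1$, let $Q_\alpha+\mathrm{Id}$ be the stochastic matrix whose entry from $(i,s)$ to $(j,s')$ is
\[
\tfrac12\big(P_\alpha(i,j)+ss'A_\alpha(i,j)\big).
\]
It maps the distribution with entries $(2+sy_i)/(4d)$ to the one with entries $(2+s(yA_\alpha)_i)/(4d)$. Hence $V_{(i,s)}=(2+sy_i)/(4d)$ solves the Kolmogorov equations, and we take $B=(\ast,+1)$.
\end{proof}

\subsection{Writing into the Signature}

A \emph{step signal} is an admissible piecewise constant signal with rational data. Its \emph{trace} is the planar curve $(x_1,x_2)$ that starts at the origin and solves
\[
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\text{where }u=\kappa_1-1/2.
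\]
Both $x_1$ and $x_2$ are statistics of degree at most two. A \emph{loop} is a step signal whose trace ends at the origin. Any step signal can be closed to a loop by two constant pieces. Indeed, if both have duration $t$, their values of $u$ solve a nonsingular linear system and are $O(1/t)$. They are thus admissible for large $t$.

We call $(\sA,\sA')$ a \emph{pair of degree $j$ with leading term $Y$} if $Y$ is homogeneous of degree $j$ and $\sigma(\sA)-\sigma(\sA')-Y$ has only terms of higher degree. Let $\calL_1$ be the span of the letters, and let $\calL_{j+1}$ be the span of the commutators $[Y,Y']$ with $Y\in\calL_j$ and $Y'\in\calL_1$. Witt's formula implies that $\dim\calL_r\sim q^r/r$ as $r\to\infty$~\cite{Reutenauer}.

\begin{lemma}\label{lem_blocks}
Fix $r\geq4$ and put $\nu=\dim\calL_r-1$. There are a finite set of basic loops and a constant $C$ with the following property. For $p\geq1$ and $b=r(p+1)$, one can compute in time $C^p$ a loop $\sN$ and, for all $v\in\{1,\ldots,\nu\}^p$, loops $\sN_v$ and homogeneous statistics $y_v$ of degree $b$ such that
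\begin{itemize}
\item $\sN$ and $\sN_v$ are concatenations of at most $C^p$ basic loops;
\item $(\sN_v,\sN)$ is a pair of degree $b$, with leading term $Y_v$;
\item $y_v(Y_{v'})$ is one if $v=v'$ and zero otherwise;
\item the sizes $|y_v|$ and the moduli of the coefficients of $Y_v$ are at most $C^p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(\sA,\sA')$ have degree $j$ and leading term $Y$, and let $\sX$ be any step signal. With $\Delta=\sigma(\sA)-\sigma(\sA')$, we have
\begin{equation}\label{eq_malcev}
\sigma(\sA\sX\sA')-\sigma(\sA'\sX\sA)=\Delta\,\sigma(\sX\sA')-\sigma(\sA'\sX)\,\Delta.
\end{equation}
Hence $(\sA\sX\sA',\sA'\sX\sA)$ has degree $j+1$ and leading term $[Y,x+a]$, where $x$ and $a$ are the degree-one terms of $\sigma(\sX)$ and $\sigma(\sA')$. The degree-one terms of constant pieces span $\calL_1$, and $\sX$ may also be empty. Start from constant pieces paired with the empty signal. By induction, we obtain pairs whose leading terms span $\calL_j$, for every $j$.

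Choose pairs $(\sC_s,\sC'_s)$, $0\leq s\leq\nu$, whose leading terms $Z_s$ form a basis of $\calL_r$. Since $r>2$, the traces of $\sC_s$ and $\sC'_s$ end at the same point. Appending the same closing pieces to both does not change $Z_s$. The resulting signals, for which we keep the names, are the basic loops.

We next turn a pair $(\sA,\sA')$ of degree $j\geq r$ with leading term $Y$ into one of degree $j+r$ with leading term $2^r[Z_s,Y]$. We drop the index $s$. For $0\leq i<2^{r+1}$, let $\epsilon_i=+1$ if $i$ has an even number of binary ones and $\epsilon_i=-1$ otherwise. Let $\sP$ and $\sP'$ be the concatenations over $i$ of
\[
(\sP_i,\sP_i')=
\begin{cases}
(\sC\sA\sC',\ \sC\sA'\sC')&,\ \epsilon_i=+1\\
(\sC'\sA'\sC,\ \sC'\sA\sC)&,\ \epsilon_i=-1.
\end{cases}
\]
Let $\sP^\circ$ arise from either of them by using $\sA'$ in every middle position. Let $g_i$ be the signature of $\sP^\circ$ up to the start of its $i$-th middle position. By~(\ref{eq_malcev}), $\Omega=\sigma(\sC\sA'\sC')$ agrees with $\sigma(\sC'\sA'\sC)$ up to degree $r$. Modulo terms of degree above $r$, therefore,
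\begin{equation}\label{eq_prouhet}
\sum_i\epsilon_ig_i=\prod_{l=0}^{r}(1-\Omega^{2^l})\,\sigma(\sC')+2^rZ=2^rZ.
\end{equation}
Write $\sigma(\sA)=(1+\tilde Y)\sigma(\sA')$, so that $\tilde Y$ equals $Y$ plus higher terms. Then
\[
\sigma(\sP)=\prod_{i:\,\epsilon_i=+1}(1+g_i\tilde Yg_i^{-1})\ \sigma(\sP^\circ),
\]
with the factors in increasing order of $i$. The same holds for $\sP'$ with $\epsilon_i=-1$. In both products, the terms that are nonlinear in $\tilde Y$ amount to $\binom{2^r}{2}Y^2$ plus terms of degree above $2j\geq j+r$. They thus cancel up to degree $j+r$.

For the linear terms, let $\ad$ be the algebra homomorphism that sends a letter $\alpha$ to the operator $[\alpha,\cdot]$. For a signature $g$, the operator $\ad(g)$ is conjugation by $g$, because both solve the same linear ODE along the signal. For $Z\in\calL_r$, the Jacobi identity gives $\ad(Z)=[Z,\cdot]$. By~(\ref{eq_prouhet}), the sum $\sum_i\epsilon_ig_i\tilde Yg_i^{-1}$ equals $2^r[Z,Y]$ plus higher terms. Hence $(\sP,\sP')$ is the desired pair.

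Applying this step $p$ times to $(\sC_0,\sC_0')$ gives pairs $(\sA_v,\sA_v')$ with leading terms
\[
Y_v=2^{rp}[Z_{v_1},[Z_{v_2},\ldots[Z_{v_p},Z_0]\ldots]].
\]
Each step multiplies the number of basic loops by at most a constant. Let $\sN$ be the concatenation of all $\sA'_v$, and let $\sN_v$ arise from it by replacing $\sA'_v$ with $\sA_v$. Choose linear forms $Z_s^\ast$ on the terms of degree $r$ that are dual to the $Z_s$, and put
\[
y_v=2^{-rp}\,Z^\ast_{v_1}\otimes\cdots\otimes Z^\ast_{v_p}\otimes Z_0^\ast.
\]
When the commutators in $Y_{v'}$ are expanded, the only product that ends in $Z_0$ is $Z_{v_1'}\cdots Z_{v_p'}Z_0$. This gives the values $y_v(Y_{v'})$. The size bounds follow from the two displayed formulas.
\end{proof}

\subsection{Nonnegative Statistics}

The next result is the core of the lower bound. Its point is to achieve nonnegativity without squaring, which would double the logarithm of the size.

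\begin{proposition}\label{prop_bits}
Fix $\gamma>0$. For every large enough $n'$, one can compute in time $\exp((\ln n')^{O(1)})$ a number $n$ with $n'\leq n=O(n')$ and statistics $z_1,\ldots,z_n$ of degree $O(\ln n)$ with
\[
\ln|z_a|\leq(1+\gamma)\frac{\ln^2n}{2\ln q},
\]
such that
\begin{itemize}
\item[a)] $z_a(1)\geq0$ for every $a$ and every signal;
\item[b)] for each $\xi\in\{0,1\}^n$, some admissible signal satisfies $z_a(1)=\xi_a+n^{-3}$ for all $a$.
\end{itemize}
The implied constants depend on $m$, $\delta$ and $\gamma$.
\end{proposition}

\begin{proof}
We first fix $r$, then an integer $H$, and finally let $p$ be large. Constants in $O(\cdot)$ may depend on $r$ and $H$, whereas $C_1,C_2$ do not depend on $H$. With the notation of Lemma~\ref{lem_blocks}, put $D=\lfloor\nu^p/(4H)\rfloor$ and $n=D^H$. We identify the $n$ indices with the leaves $a=(a_1,\ldots,a_H)\in\{0,\ldots,D-1\}^H$ of a $D$-ary tree.

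\emph{The background signal.} On a constant piece with $u=c$, the quantity $x_1^2-2cx_2$ is conserved. The traces of the basic loops thus lie on curves $x_1^2-2cx_2=c'$, with $(c,c')$ in a finite set $\calC$. Pick a rational $c_\ast\in(0;\delta]$ different from all these $c$. The \emph{marker} $\sM$ is the loop that applies $u=c_\ast$ for one unit of time and is then closed by two pieces. Let $\ell$ be the least integer that bounds the durations of $\sN$ and $\sM$, and put $\tau_i=1/(3H\ell D^i)$.

Traverse the tree depth first. On entering and on leaving a node of depth $i\geq1$, play $\tau_i\sN$. Between entering and leaving a leaf, play $\tau_H\sM$. This takes time at most $2/3+1/(3H)\leq1$. Fill the remaining time with the nominal signal, during which the trace rests at the origin. We call the result the \emph{background}.

During the marker of leaf $a$, the signature of the background so far has the form
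\[
h_1^{a_1}g_1\,h_2^{a_2}g_2\cdots h_H^{a_H}g_H\,g(t).
\]
Here $h_i$ is the signature of a complete visit to a node of depth $i$, $g_i=\sigma(\tau_i\sN)$, and $g(t)$ is the signature of the first $t$ time units of $\tau_H\sM$. Since $h^{a_i}=\sum_j\binom{a_i}{j}(h-1)^j$, the degree-$b$ term is a polynomial of degree at most $b$ in each of $a_1,\ldots,a_H,t$, on each of the three pieces of the marker. All these terms therefore lie in the space $E$ spanned by the coefficients, and $\dim E\leq3(b+1)^{H+1}$.

\emph{Removing the background.} Consider the linear forms $y_v$ together with the forms $Y\mapsto Y^w-\sum_vY_v^w\,y_v(Y)$ for $|w|=b$. The latter vanish on every $Y_v$. The whole family spans all linear forms in degree $b$, and its members have size $e^{O(b)}$. By exhaustive search, select $\dim E$ members whose determinant on a fixed basis of $E$ has maximal modulus. By Cramer's rule, each $y_v$ agrees on $E$ with a combination of the selected members with coefficients in $[-1;1]$. Let $\tilde y_v$ be $y_v$ minus that combination, and discard those $v$ for which $y_v$ was selected.

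For the remaining $v$ and $v'$, the form $\tilde y_v$ vanishes on $E$, has size $e^{O(b)}$ and satisfies $\tilde y_v(Y_{v'})=y_v(Y_{v'})$. For large $p$, at least $2HD$ indices remain. We name $2HD$ of them $(i,j,+)$ and $(i,j,-)$, where $1\leq i\leq H$ and $0\leq j<D$.

\emph{Writing $\xi$.} Modify the background as follows. At a node of depth $i$ with last digit $j$, enter with $\tau_i\sN_{(i,j,+)}$ and leave with $\tau_i\sN_{(i,j,-)}$. At leaves $a$ with $\xi_a=0$, make no change. Call the result $\kappa^\xi$. It has duration one, because $\sN_v$ and $\sN$ have the same terms of degree one.

During a marker, the degree-$b$ term of the signature of $\kappa^\xi$ is that of the background plus $\tau_i^bY_v$ for every loop $\tau_i\sN_v$ played so far. At these times, the statistic
\[
R_{i,j}=\tau_i^{-b}\big(\tilde y_{(i,j,+)}-\tilde y_{(i,j,-)}\big)
\]
therefore counts the modified entries with label $(i,j)$ minus the modified exits. During the marker of leaf $a$, all $R_{i,j}$ are thus zero or one, and
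\begin{equation}\label{eq_address}
\prod_{i=1}^HR_{i,a_i'}=
\begin{cases}\xi_a&,\ a'=a\\0&,\ a'\neq a.\end{cases}
\end{equation}
As $\ln\ell$ is at most $b$ times a constant independent of $H$, we have for large $p$
\[
|R_{i,j}|\leq\Gamma_i:=D^{ib}\,2^{C_1b^2},
\]
with an integer $C_1$.

\emph{Reading only at markers.} Outside the markers, the $R_{i,j}$ may be very large. We suppress those times by the statistic
\[
\Psi=\prod_{i=1}^H\prod_{(c,c')\in\calC}(x_1^2-2cx_2-\tau_i^2c'),
\]
whose degree and size are $O(1)$. Outside the markers, the trace of $\kappa^\xi$ lies on the trace of a scaled basic loop. Hence $\Psi$ vanishes there.

Every marker starts at the origin, so the integral $\mu$ of $\Psi^2$ over a marker does not depend on the leaf. On the first piece of a marker, the factors of $\Psi$ equal $c_\ast(c_\ast-c)t^2-\tau_i^2c'$. There, $\Psi$ is a polynomial in $t\in[0;\tau_H]$ whose degree and nonzero leading coefficient do not depend on $p$. Rescaling to $[0;1]$ and using the equivalence of norms on polynomials of that degree gives $\mu\geq\tau_H^{O(1)}=e^{-O(b)}$.

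\emph{Nonnegativity.} Put $\Gamma=\prod_i\Gamma_i$, $\beta=2^{-H}n^{-4}$ and
\[
\chi(\rho_1,\ldots,\rho_H)=n^{-4}+\prod_i\rho_i+\frac{4\Gamma}{\beta^2}\sum_i\rho_i^2(1-\rho_i)^2.
\]
We claim that $\chi\geq0$ whenever $|\rho_i|\leq\Gamma_i$ for all $i$. If some $\rho_i$ is farther than $\beta$ from $\{0,1\}$, then $|\rho_i(1-\rho_i)|\geq\beta/2$. The last term is then at least $\Gamma\geq|\prod_i\rho_i|$. Otherwise, all $|\rho_i|\leq2$, and a negative product has a factor in $[-\beta;0)$. The product is then at least $-n^{-4}$. This proves the claim. Define
\[
z_a(t)=\frac1\mu\int_0^t\Psi^2\,\chi(R_{1,a_1},\ldots,R_{H,a_H}).
\]
The claim gives a). Along $\kappa^\xi$, only the $n$ markers contribute, and on them the last term of $\chi$ vanishes. Hence~(\ref{eq_address}) gives b).

\emph{Size.} We have $\ln n=\Theta(b)$. By the rules for statistics, $z_a$ has degree $O(b)$ and size at most $\Gamma\,\Gamma_H^4\,e^{O(b)}$. Since $\ln D\leq b\ln q$, for large $p$ this yields
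\[
\ln|z_a|\leq\tfrac12H^2b\ln D+C_2Hb^2.
\]
Recall that $\ln n=H\ln D$, and note that $b/\ln D\to r/\ln\nu$ as $p\to\infty$. The right-hand side, divided by $\ln^2n$, therefore converges to
\[
\frac{r}{2\ln\nu}+\frac{C_2}{H}\Big(\frac{r}{\ln\nu}\Big)^2.
\]
By Witt's formula, $r/\ln\nu\to1/\ln q$. Choosing first $r$ and then $H$ large makes the limit smaller than $(1+\gamma)/(2\ln q)$.

Finally, take the least $p$ with $n\geq n'$, so that $n=O(n')$. The search for the determinant takes time $\exp(b^{O(1)})$. All other steps are rational computations that take time $e^{O(b)}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm_lower} and~\ref{thm_bimol}}\label{sec_proof_lower}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Take a 3-CNF formula with $s$ clauses, and apply Proposition~\ref{prop_bits} with $n'=3s$. Give each occurrence of a literal its own index $a$. Two occurrences \emph{conflict} if they are negations of each other. Put
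\[
\Phi(z)=\sum_{\text{clauses}}\Big(1-\sum_{a\text{ in the clause}}z_a\Big)^2+\sum_{\{a,a'\}\text{ conflict}}z_az_{a'}.
\]
If the formula is satisfiable, let $\xi$ mark one true literal in each clause. For the signal from b), the value of $\Phi$ at time one is at most $2/n$.

Suppose instead that the formula is unsatisfiable and $z\geq0$. If the sum over some clause is at most $1/2$, then $\Phi(z)\geq1/4$. Otherwise, every clause has an occurrence with $z_a>1/6$, and two of these must conflict. In both cases, $\Phi(z)\geq1/36$. By a), this applies to every signal.

For large $n$, the statistic $\psi=1/36-\Phi(z_1,\ldots,z_n)$ thus satisfies $\psi(1)\geq1/100$ for some admissible signal in the first case, and $\psi(1)\leq0$ for all signals in the second. Apply Lemma~\ref{lem_ctmc}, with $K=O(\ln n)$ equal to twice the largest degree of the $z_a$. The CTMC has $n^{O(1)}$ states. Its activity is at most four, because $\|VQ_\alpha\|\leq2\|V\|$. Put $\eps=3^{-q}/(400dR)$. If $v\leq\Vmax\leq v+\eps$, the formula is satisfiable exactly when $v>1/(2d)$.

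Since $\Phi$ is quadratic, $|\psi|\leq n^{O(1)}\max_a|z_a|^2$. For large $n$, it follows that
\[
\ln q\,\ln(1/\eps)\leq(1+2\gamma)\ln^2n.
\]
Choose $\gamma$ such that $c'=c\sqrt{1+2\gamma}<1$. Then $\mathcal{T}_c(\eps)\leq\exp(n^{c'})$. As $n=O(s)$ and the reduction takes quasi-polynomial time, the assumed algorithm would decide satisfiability in time $2^{o(s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_bimol}]
We let the concentration of a catalyst play the role of the shared parameter. Since a concentration cannot jump, we need slowly varying signals.

The proof of Lemma~\ref{lem_blocks} uses constant pieces only through the fact that their degree-one terms span $\calL_1$. Repeat it for $q=2$ and $r=4$, so that $\nu=2$, and omit the closing pieces. As pieces, use two functions of duration one, namely $u\equiv0$ and the symmetric tent of height $1/4$. This gives signals $\sN,\sN_v$ with all the stated properties except that of being loops. In addition, $u$ is continuous, vanishes at their ends and satisfies $|\dot u|\leq1/2$.

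Put $n=2^p$. Given $\xi\in\{0,1\}^n$, concatenate over $v$ the signal $\sN_v$ if $\xi_v=1$ and $\sN$ otherwise. On this signal, $y_v-y_v(\sigma(\sN)^n)$ takes the value $\xi_v$. Compress time by the factor $\tau=e^{-O(p)}$ that makes the duration one, and multiply $u$ by $\tau/50$. The new signal satisfies $u(0)=0$ and $|u|,|\dot u|\leq1/100$.

The old signature is obtained from the new one by a linear substitution of the letters with coefficients $e^{O(p)}$. Hence there are statistics of degree $O(p)$ and size $e^{O(p^2)}$, independent of $\xi$, that take the values $\xi_v$ on the new signal. Let $z_v$ be their squares. The proof of Theorem~\ref{thm_lower} applies to these nonnegative statistics. It gives generators $Q_0,Q_1$ and an accuracy with $\ln(1/\eps)=O(\ln^2n)$.

Add states $C$ and $\bar C$, both with initial concentration $1/2$. Let $\bar C\to C$ have the uncertain rate $\kappa_1\in[1/4;3/4]$, and let $C\to\bar C$ have rate $1/2$. Keep the transitions of $Q_0$, and turn every transition $A\to A'$ of $Q_1$ into a reaction $A+C\to A'+C$ with the same rate constant. The original states now follow the CTMC driven by the signal $(1,V_C)$. On the product of two probability simplices, the activity is bounded by an absolute constant.

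We always have $V_C\in[0;1]$, so the estimate for unsatisfiable formulas is unchanged. Moreover, $V_C$ follows any of the above functions $1/2+u$ under
\[
\kappa_1=\frac{\dot u+(1/2+u)/2}{1/2-u}\in[0.46;0.55],
\]
so the estimate for satisfiable formulas is unchanged as well. For a small enough $c>0$, we have $\mathcal{T}_c(\eps)\leq\exp(\sqrt n)$, and the claim follows as before.
\end{proof}

\section{Discussion}\label{sec_disc}

Together, the upper and lower bounds classify the problem as follows.

\begin{corollary}
Assume ETH. Fix $m\geq1$, $\Lambda\geq4$ and $T=1$, and consider mass action networks of bounded order with rational data. If $1/\eps$ is an integer written in unary, then bounding $\Vmax$ with accuracy $\eps$ is neither solvable in quasi-polynomial time nor NP-hard under polynomial-time reductions.
\end{corollary}

\begin{proof}
The instances in the proof of Theorem~\ref{thm_lower} have unary length $\exp((\ln n)^{O(1)})$. A quasi-polynomial algorithm would therefore decide satisfiability in quasi-polynomial time. On the other hand, Theorem~\ref{thm_upper} solves instances of unary length $l$ in time $2^{l^{o(1)}}$. A polynomial-time reduction from satisfiability would thus contradict ETH.
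\end{proof}

Bounding a concentration can be much cheaper than covering the reachable set. In the CTMCs of Theorem~\ref{thm_lower}, the $2^n$ signals $\kappa^\xi$ have the same terms of degree one. Any two of them differ by at least $1/\max_a|z_a|$ in a signature coordinate of degree below $K$. By~(\ref{eq_y}), their end points are more than $2\eps'$ apart for some $\eps'$ with $\ln(1/\eps')\leq(1+2\gamma)\ln^2n/(2\ln q)$. A cover by balls of radius $\eps'$ then needs $2^n$ balls. Hence no method that lists such a cover achieves $c<\sqrt2$ in~(\ref{eq_cost}), whether or not ETH holds. Algorithm~\ref{alg_main} avoids this barrier because its representatives are chosen by their performance.

The results also clarify the role of the relaxations in~\cite{Tsch}. The instances of Theorem~\ref{thm_lower} are linear and satisfy (A1), so their only obstacle is a shared parameter. The instances of Theorem~\ref{thm_bimol} have no shared parameter but are nonlinear. Under ETH, no refinement of the relaxations can close the gap in either case at a cost polynomial in the model size and $1/\eps$.

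There are limitations. The algorithm settles an asymptotic question. Its constants are large, and we do not claim that it competes with existing tools. The number of parameters is fixed, which excludes families such as the multi-class benchmark of~\cite{Tsch}, where every pair of classes has its own uncertain rate. The lower bounds concern the worst case and the one-sided quantity $\Vmax$.

\section{Conclusion}\label{sec_conc}

For analytic fluid models with a fixed number $m$ of time-varying parameters and bounded activity and horizon, $\eps$-tight bounds can be computed from $\mathcal{T}_{1+o(1)}(\eps)$ simulations in any dimension. Under ETH, the leading constant is optimal for every $m$. Since CTMCs already attain it, general analytic nonlinearities add nothing to the cost at this level of precision. For bimolecular networks with one uncertain reaction, our results leave the optimal constant undetermined within $(0;1]$.

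\begin{thebibliography}{20}

\bibitem{Kurtz} T.~G. Kurtz, ``The relationship between stochastic and deterministic models for chemical reactions,'' \emph{J. Chem. Phys.}, vol.~57, 1972.

\bibitem{BG} L.~Bortolussi and N.~Gast, ``Mean field approximation of uncertain stochastic models,'' in \emph{DSN}, 2016.

\bibitem{Tsch} M.~Tschaikowski, ``Over-approximation of fluid models,'' arXiv:1705.00530, 2017.

\bibitem{MBT} I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.

\bibitem{Althoff} M.~Althoff, ``Reachability analysis of nonlinear systems using conservative polynomialization and non-convex sets,'' in \emph{HSCC}, 2013.

\bibitem{DM} A.~Donz\'e and O.~Maler, ``Systematic simulation using sensitivity analysis,'' in \emph{HSCC}, 2007.

\bibitem{GK} L.~Gr\"une and P.~E. Kloeden, ``Higher order numerical schemes for affinely controlled nonlinear systems,'' \emph{Numer. Math.}, vol.~89, 2001.

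\bibitem{Ariadne} S.~\v{Z}ivanovi\'c Gonzalez, P.~Collins, L.~Geretti, D.~Bresolin, and T.~Villa, ``Higher order method for differential inclusions,'' arXiv:2001.11330, 2020.

\bibitem{Shirikyan} A.~Shirikyan, ``Euler equations are not exactly controllable by a finite-dimensional external force,'' arXiv:0708.0520, 2007.

\bibitem{FPL} E.~Ferrucci, O.~Perr\'ee, and T.~Lyons, ``Concise $(\varepsilon,r)$-representations of a path,'' arXiv:2607.26281, 2026.

\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~12, 1987.

\bibitem{Chen} K.-T. Chen, ``Integration of paths, geometric invariants and a generalized Baker-Hausdorff formula,'' \emph{Ann. of Math.}, vol.~65, 1957.

\bibitem{Fliess} M.~Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol.~109, 1981.

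\bibitem{PGT} J.~Pineau, G.~Gordon, and S.~Thrun, ``Point-based value iteration: An anytime algorithm for POMDPs,'' in \emph{IJCAI}, 2003.

\bibitem{Dudley} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, 1974.

\bibitem{Malcev} A.~I. Mal'cev, ``Nilpotent semigroups,'' \emph{Uch. Zap. Ivanov. Gos. Ped. Inst.}, vol.~4, 1953.

\bibitem{AS} J.-P. Allouche and J.~Shallit, ``The ubiquitous Prouhet-Thue-Morse sequence,'' in \emph{Sequences and their Applications}. Springer, 1999.

\bibitem{Turakainen} P.~Turakainen, ``Generalized automata and stochastic languages,'' \emph{Proc. Amer. Math. Soc.}, vol.~21, 1969.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, 2001.

\bibitem{Reutenauer} C.~Reutenauer, \emph{Free Lie Algebras}. Oxford University Press, 1993.

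\end{thebibliography}

\end{document}
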